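# Deciding Solvability of LCL Problems on Trees in Massively Parallel Computation: A Conditional Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally checkable labeling (LCL) problem need not have a solution on every tree. Brandt, Latypov and Uitto showed that $O(\log n)$ rounds of low-space Massively Parallel Computation (MPC) suffice to decide whether it has one on a given constant-degree tree. We ask when this can be done faster, and we give a complete answer under the 1-vs-2 cycles conjecture.

We sort all LCL problems into three regimes, in which solvability is decided deterministically, with linear global memory, in $O(1)$, $O(\log\log n)$ and $O(\log n)$ rounds. Under the conjecture, the last two bounds are optimal for every problem in their regime. The lower bounds allow randomization and polynomial global memory, and they do not assume component stability. The regime of a problem, and an algorithm for it, can be computed from its description. The same classification holds for all monadic second-order properties of constant-degree trees.

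Constant-round algorithms can count neighborhoods, and they can also compute signs of permutations, which detect some features that neighborhood counts miss even at linear radius. Under the conjecture, these two operations account for the whole constant regime.

## 1 Introduction

Massively Parallel Computation (MPC) [KSV10] is the standard model for processing data that is spread over many small machines. Brandt, Latypov and Uitto [BLU21] proposed to classify whole families of graph problems in this model, starting with *locally checkable labeling* (LCL) problems [NS95] on constant-degree trees. Their subject is the cost of finding a solution when one always exists. They remark that their $O(\log n)$-round algorithm also handles problems without this guarantee, and can then report that the input has no solution.

We study this decision problem in its own right. For a fixed LCL problem $\Pi$, let $\mathrm{Solv}(\Pi)$ be the task of deciding whether a given tree admits a solution of $\Pi$. Examples include the existence of a perfect matching and, more generally, every property definable in monadic second-order logic (MSO). Our question is: *how many rounds does $\mathrm{Solv}(\Pi)$ take, as a function of $\Pi$?*

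The usual comparison with the LOCAL model does not answer this. A tree has a spanning subgraph with all degrees odd exactly when $n$ is even, so existence can be trivial even when finding a solution is a global task. Moreover, the framework that lifts LOCAL lower bounds to MPC [GKU19, CDP21] needs disconnected inputs and component-stable algorithms. It does not apply to a yes/no question about one tree.

### 1.1 The MPC Model

The input is an unrooted $n$-node tree of constant maximum degree. It is given as an arbitrarily distributed list of edges, with arbitrary unique $O(\log n)$-bit node IDs. Each machine has $O(n^\delta)$ words of *local memory*, for a constant $\delta\in(0,1)$. In one round, each machine performs an arbitrary local computation and then sends and receives $O(n^\delta)$ words. The *global memory* is the total memory of all machines. Sorting, prefix sums and broadcasting take $O(1)$ deterministic rounds with linear global memory [Goo99, GSZ11].

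With polynomially many machines, a superconstant lower bound for a problem in $\mathsf P$ would separate $\mathsf{NC}^1$ from $\mathsf P$ [RVW18]. Our lower bounds therefore rest on the standard conjecture, stated as in [CC22].

**Conjecture (1-vs-2 cycles).** For every constant $\delta<1$, no randomized algorithm with local memory $O(n^\delta)$ and polynomial global memory distinguishes one undirected $n$-cycle from two $n/2$-cycles, with high probability, in $o(\log n)$ rounds.

### 1.2 The Complexity Landscape of Finding a Solution

An always solvable LCL problem with LOCAL complexity $f(n)$ on trees can be solved in $O(\log f(n))$ MPC rounds with linear global memory [BLU21, BBF+22]. LCL problems [BLM+23] and many dynamic programs [GLM+23] can also be solved in time logarithmic in the diameter of the tree.

Conditional lower bounds without component stability are known for particular problems. These include connectivity on forests, a specially designed LCL problem [BLM+23], and logspace-hard problems [NS22]. To our knowledge, no earlier work classifies $\mathrm{Solv}(\Pi)$, even on paths.

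### 1.3 Our Contributions

**Theorem 1.1.** *There is a procedure that assigns every LCL problem $\Pi$ on constant-degree trees to one of three regimes, such that the following holds for every constant $\delta\in(0,1)$.*

> **Constant-complexity regime.** $\mathrm{Solv}(\Pi)$ can be decided in $O(1)$ rounds.

> **Mid-complexity regime.** $\mathrm{Solv}(\Pi)$ can be decided in $O(\log\log n)$ rounds. Under the conjecture, it cannot be decided in $o(\log\log n)$ rounds.

> **High-complexity regime.** $\mathrm{Solv}(\Pi)$ can be decided in $O(\log n)$ rounds. Under the conjecture, it cannot be decided in $o(\log n)$ rounds.

*The algorithms are deterministic, use $O(n)$ global memory, and can be computed from $\Pi$. The lower bounds hold for all randomized algorithms with error at most $1/3$ and polynomial global memory.*

The $O(\log n)$ upper bound is that of [BLU21]. Under the conjecture all three regimes occur (Section 7.2). For instance, deciding whether a tree of maximum degree 3 has a perfect matching lies in the high-complexity regime.

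**Corollary 1.2.** *Theorem 1.1 holds for every MSO property of constant-degree trees with finitely many labels. For problems on paths, including membership of a linked list in a regular language, either $O(1)$ rounds suffice or, under the conjecture, $o(\log n)$ rounds do not.*

These results concern the decision problem on a single tree. They do not classify the cost of finding a solution.

### 1.4 Key Techniques and Roadmap

After the preliminaries in Section 2, Section 3 describes an $O(\log\log n)$-round preprocessing step. It *annotates* each half-edge with a set of possible behaviors of the subtree behind it. The uncertainty that remains is of a special kind: it can be hidden at depth $k$ using only $k^{O(1)}$ nodes.

Section 4 defines the *signature* of a tree, which consists of $O(1)$ words. We cut the tree into bounded pieces, count the pieces of each shape, and record the signs of the permutations that say how the pieces are joined. The constant-round algorithm computes the signature of the input. The $O(\log\log n)$-round algorithm computes the signature of the annotated input.

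The main task is to show that no other algorithm succeeds where these fail. Section 5 defines *witnesses*, which are trees whose answer changes under an even permutation of edges that look alike to depth $k$. Witnesses of polynomial size rule out $o(\log n)$ rounds, and witnesses of exponential size rule out $o(\log\log n)$ rounds.

Section 6 turns any two trees with equal signatures and different answers into witnesses. It asks whether a pumpable segment can be moved between similar edges without changing the answer. If it cannot, the offending move yields witnesses. If it can, we may pump both trees along all long paths, and this yields witnesses too. Section 7 assembles the proof and gives examples.

### 1.5 Further Related Work

Regular languages take $O(1)$ rounds when each letter comes with its position [FKL+15]. In our setting, positions are unknown.

Several of our tools have earlier sources. Types and pumping for LCL problems on trees are due to Chang and Pettie [CP19]. Benedikt and Segoufin [BS09] used guarded rearrangements to characterize the regular languages of rooted trees definable in first-order logic with modular counting. Switching edges with equal neighborhoods goes back to [FSV95], and inserting loops at locally determined positions appears, for words, in [PRZ13].

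Niemistö [Nie07] observed that order-invariant logic with parity quantifiers can express the sign of a permutation. Harwath and Schweikardt [HS16] built on this to refute Hanf locality of that logic on strings. Our sign example is a variant of their idea. What we add is that, for our problems, signs are the only thing missing from neighborhood counts.

Our reduction embeds a path problem into the layers of a neighborhood, as in [GKU19], and uses commutators in the manner of Barrington [Bar89].

## 2 Preliminaries

### 2.1 LCL Definitions

A *half-edge* is a pair of a node and an incident edge. All trees have at least two nodes, maximum degree at most a constant $\Delta\ge2$, and an input label from a finite set on each half-edge.

A *node-edge-checkable LCL* asks for an output label from a finite set on each half-edge. It lists the allowed multisets of outputs around a node, the allowed multisets on an edge, and the outputs allowed for each input label. Every LCL problem on trees can be put in this form without changing which trees have a solution [BLU21, Section 2.1].

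We fix such a problem $\Pi$, and constants may depend on it. The *answer* of a tree is whether it admits a solution. We write $T\equiv T'$ if two trees have the same answer.

**Theorem 2.1** ([BLU21, Theorems 4.1 and 6.1], [BBF+22]). *An LCL problem that has a solution on every tree can be solved deterministically in $O(\log n)$ MPC rounds with $O(n)$ global memory. If its deterministic LOCAL complexity is $O(\log n)$, then $O(\log\log n)$ rounds suffice.*

### 2.2 Types and Guards

*Cutting* an edge separates its two half-edges and leaves them *open*. A *fragment* is a component obtained from a tree by cutting some edges. A *branch* is a fragment with one open half-edge, its *root*. A *segment* is a fragment with two open half-edges, its *start* (also called its root) and its *end*.

The *type* of a branch is the set of outputs at its root that extend to a labeling satisfying all constraints inside the branch. The type of a segment is the corresponding set of pairs of outputs. Branch types and segment types are regarded as distinct. The following is immediate from the definition.

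**Observation 2.2.** *Replacing a branch or segment by one of the same type preserves the answer of a tree containing it, and the type of a branch or segment containing it.*

For segments $X$ and $Y$, let $XY$ be obtained by joining the end of $X$ to the start of $Y$. We call $X$ *idempotent* if $XX$ has the type of $X$. Then so does every power $X^j$ with $j\ge1$.

Let $\mathbb A$ be the finite set of all types of branches and segments, together with a symbol $\square$ for "leave open". Set
$$\lambda=2^{|\mathbb A|},\qquad D=3\lambda .$$

In a fragment with a distinguished open half-edge as its root, the node at the root has depth 1. The *$k$-prefix* is the fragment formed by the nodes of depth at most $k$.

**Definition 2.3 (Guard).** A *$k$-guard* is a rooted fragment $G$ that has no node deeper than $k$, and whose open half-edges other than the root all lie at depth exactly $k$. These half-edges are its *exits*.

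Suppose each exit $x$ is assigned a set $S_x\subseteq\mathbb A$. At each $x$, attach a branch or segment with type in $S_x$, or leave $x$ open if $\square\in S_x$, so that at most one half-edge besides the root stays open. The set of types obtainable in this way is the *value* $G\langle(S_x)_x\rangle$. The *image* $\operatorname{im}(G)$ is the value when every $S_x$ is $\mathbb A$.

A single rooted node $a$ is a 1-guard. By Observation 2.2, values can be evaluated bottom-up using the monotone operations $a\langle S_1,\dots,S_r\rangle$. For a leaf, $r=0$. Passing to a shorter prefix can only enlarge the image.

**Lemma 2.4.** *For every $D$-guard $G$ and every $k\ge1$, there is a $k$-guard $G'$ with $\operatorname{im}(G)\subseteq\operatorname{im}(G')$. It has at most $\Delta^k$ nodes.*

*Proof.* Let $\mathcal F_0$ contain all subsets of $\mathbb A$. For $k\ge1$, let $\mathcal F_k$ contain all subsets of images of $k$-guards. Then $\mathcal F_{k+1}$ consists of the subsets of the sets $a\langle S_1,\dots,S_r\rangle$ with all $S_i\in\mathcal F_k$.

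Hence the sequence is decreasing, and it is constant once two consecutive terms agree. Since $|\mathcal F_0|=\lambda\le D$, we get $\mathcal F_D\subseteq\mathcal F_k$ for all $k$. The size bound holds for every $k$-guard. ∎

## 3 Annotating a Tree

In this section, we identify sets of types that lie in the images of small guards. We then compute such a set for every half-edge in $O(\log\log n)$ rounds.

### 3.1 Thin Sets

**Definition 3.1 (Thin sets).** The *thin* sets form the smallest family of subsets of $\mathbb A$ closed under the following rules.

- **(T1)** A subset of a thin set is thin.
- **(T2)** If $S_1,\dots,S_r$ are thin, where $r\ge0$, then so is $a\langle S_1,\dots,S_r\rangle$.
- **(T3)** A fixed point of a nonempty composition of steps is thin. Here a *step* is a map $S\mapsto a\langle S,S_2,\dots,S_r\rangle$ with $S_2,\dots,S_r$ thin and the exits of $a$ listed in any order.

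Both $\mathbb A$ and the thin sets can be computed from $\Pi$ by finite closure.

**Lemma 3.2.** *For every $k\ge1$, every thin set is contained in the image of a $k$-guard with $k^{O(1)}$ nodes.*

*Proof.* We use induction on the derivation of the set. Rule (T1) needs no argument. For (T2), attach $(k-1)$-guards for $S_1,\dots,S_r$ to $a$, where attaching a 0-guard means attaching nothing.

For (T3), let $S=s_1\circ\dots\circ s_p(S)$, and extend the sequence of steps periodically. Form a path from the nodes of $s_1,\dots,s_k$, and attach to the $i$-th node $(k-i)$-guards for its thin arguments. The image of this $k$-guard contains
$$s_1\circ\dots\circ s_k(\mathbb A)\supseteq s_1\circ\dots\circ s_{pk}(S)=S .$$

Each rule raises the degree of the polynomial by at most one. There are finitely many thin sets, so one exponent serves for all. ∎

**Lemma 3.3.**

1. *A composition of $\lambda$ steps maps every set to a thin set.*
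2. *If all but at most three exits of a $D$-guard are assigned thin sets, then its value is thin.*
3. *If a branch has fewer than $2^s$ nodes and $k\ge\lambda s$, then the image of its $k$-prefix is thin.*

*Proof.* (1) Two of the $\lambda+1$ successive sets coincide. This set is thin by (T3), and all later sets are thin by (T2).

(2) Consider the paths from the root to the exceptional exits. Nodes off these paths have thin values by (T2). The paths diverge at no more than two nodes. Split the $D$ levels into three blocks of $\lambda$ consecutive levels, and choose a block containing no such node.

Inside this block, each path performs $\lambda$ steps. By (1), all nodes on the top level of the block have thin values. By (T2), so does the root.

(3) We use induction on $s$, the case $s=0$ being vacuous. Starting at the root, follow a largest child until the path has $\lambda$ nodes or reaches a leaf. Each branch hanging off the side of this path has fewer than $2^{s-1}$ nodes, and it is truncated no earlier than at its own depth $\lambda(s-1)$. Its value is thus thin by induction. If the path reaches a leaf, apply (T2). Otherwise apply (1). ∎

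### 3.2 The Annotation Algorithm

For an edge with half-edges $h$ and $h'$, the branch *behind* $h$ is the branch rooted at $h'$.

**Definition 3.4 (Annotation).** An *annotation* assigns a thin set $\sigma(h)$ to every half-edge $h$, subject to the following constraint. If $h'$ is the partner of $h$, and the node $a$ of $h'$ has further half-edges $h_1,\dots,h_r$, then
$$\sigma(h)\supseteq a\langle\sigma(h_1),\dots,\sigma(h_r)\rangle .$$

**Lemma 3.5.** *In every annotation, $\sigma(h)$ contains the type of the branch behind $h$. Every tree has an annotation, and one can be computed deterministically in $O(\log\log n)$ rounds with $O(n)$ global memory.*

*Proof.* The first claim follows by induction on the size of the branch.

For the second, let $t=\lambda\lceil\log_2 n\rceil$, and let $\sigma(h)$ be the image of the $t$-prefix of the branch behind $h$. This set is thin by Lemma 3.3(3). The right side of the constraint is the image of the $(t+1)$-prefix, so the constraint holds.

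Finding an annotation is therefore an LCL problem that is solvable on every tree in $O(\log n)$ LOCAL rounds. Theorem 2.1 applies. ∎

## 4 The Signature of a Tree

A *decorated* tree has a numbering of the half-edges at each node and a direction on each edge. The directions are arbitrary and need not point towards a root. The two half-edges of a directed edge are its *tail* and its *head*. A decoration can be obtained from the IDs in $O(1)$ rounds.

Let $\mathcal X_0$ be the class of decorated trees, and let $\mathcal X_1$ be the class of decorated trees equipped with an annotation. Throughout this section, $\mathcal X$ is either class. Isomorphisms preserve all the data carried by trees in $\mathcal X$.

### 4.1 Colors and Loops

The *color* of an edge is the pair of isomorphism classes of the $D$-prefixes of the branches rooted at its tail and at its head. Let $\mathcal C$ be the finite set of possible colors. An edge of color $\alpha$ is an *$\alpha$-edge*.

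**Lemma 4.1.** *Take copies of nodes from trees in $\mathcal X$, and let each half-edge remember the color of its original edge. Assemble the nodes into a tree in which every edge joins a tail and a head that remember the same color. Then this tree is in $\mathcal X$, and every edge has the remembered color.*

*Proof.* We show by induction on $d\le D$ that the $d$-prefix rooted at any half-edge $h$ is the same as in its original tree. For $d=1$, the prefix is the node of $h$.

For $d>1$, it consists of this node and the $(d-1)$-prefixes rooted at the partners of its other half-edges. By induction, each new partner has its original $(d-1)$-prefix. This equals the $(d-1)$-prefix of the old partner, since both are recorded in the same color.

Finally, the annotation constraints on an edge depend only on its two 1-prefixes. ∎

A *loop of color $\alpha$* is a segment of a tree in $\mathcal X$ whose start is the head of an $\alpha$-edge and whose end is the tail of an $\alpha$-edge. We can *insert* a copy of it into any $\alpha$-edge of any tree in $\mathcal X$, joining the tail to the start and the end to the head. By Lemma 4.1, the result is in $\mathcal X$ and no color changes.

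A color $\alpha$ is *recurrent* in $T$ if $T$ contains $|\mathcal C|+1$ node-disjoint idempotent loops of color $\alpha$ that all have the same type.

**Lemma 4.2.** *There is a computable constant $\ell$ such that, in every $T\in\mathcal X$, every path with $\ell$ edges contains an edge whose color is recurrent in $T$.*

*Proof.* At least $\ell/(2|\mathcal C|)$ edges of the path share a color and a direction along the path. Label each pair of them by the type of the loop between them. For large $\ell$, Ramsey's theorem gives $|\mathcal C|+2$ edges whose pairs all have the same label. The loops between consecutive ones are disjoint. Their common type is idempotent, because two consecutive loops together have that type again. ∎

### 4.2 Counts and Signs

A set $\Gamma\subseteq\mathcal C$ *splits* $T$ if every path with $\ell$ edges contains an edge with color in $\Gamma$. Cutting all such edges leaves *pieces* of diameter less than $\ell$. The *shape* of a piece is its isomorphism class, where each half-edge also carries the color of its edge. There are finitely many shapes. The *census* lists the number of pieces of each shape.

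A piece has no nontrivial automorphism. Indeed, an automorphism fixes the central node or the central edge, and it cannot reverse a directed edge. So it fixes a node, and the numbering of half-edges then forces it to fix everything. We may thus fix an order of the shapes and, within each shape, an order of the open half-edges.

An *enumeration* orders the pieces of each shape. For $\alpha\in\Gamma$, list the tails of the $\alpha$-edges by shape, then by piece, then by position in the piece. List their heads in the same way. The $\alpha$-edges match the two lists and so define a permutation $\mu_\alpha$. The *sign vector* of the enumeration is $(\operatorname{sgn}\mu_\alpha)_{\alpha\in\Gamma}$. The *sign set* is the set of sign vectors of all enumerations.

Exchanging two pieces of the same shape flips the sign at $\alpha$ exactly if that shape has an odd number of open half-edges of color $\alpha$. Hence the sign set is determined by one sign vector and by which shapes occur at least twice.

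**Definition 4.3 (Signature).** The *signature* of $T\in\mathcal X$ lists the sets $\Gamma$ that split $T$, each with its census and its sign set.

Let $\rho$ be a permutation of a set of directed edges. *Rewiring along $\rho$* reconnects the tail of each edge $e$ in the set to the head of $\rho(e)$.

**Observation 4.4.** *Suppose $T,T'\in\mathcal X$ have the same signature and $\Gamma$ splits them. Then, up to isomorphism, $T'$ arises from $T$ by rewiring the $\alpha$-edges along an even permutation $\rho_\alpha$, for each $\alpha\in\Gamma$.*

*Proof.* Choose enumerations with the same sign vector, and use them to identify the pieces of the two trees. Take $\rho_\alpha=\mu_\alpha^{-1}\mu'_\alpha$. ∎

**Lemma 4.5.** *Encode signatures as integer vectors. The signatures of the trees in $\mathcal X$ with a given answer form a semilinear set that is computable from $\Pi$.*

*Proof.* Root each tree at an arbitrary node and order children by the numbering. This represents trees as terms over a finite alphabet. Membership in $\mathcal X$, the answer, colors, splitting, shapes and the depth-first order are all MSO-definable.

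Enumerate pieces by the depth-first order of their topmost nodes. The resulting orders on tails and on heads are MSO-definable. The permutation $\mu_\alpha$ is odd exactly if an odd number of $\alpha$-edges $e$ have an odd number of $\alpha$-edges with a later tail and an earlier head than $e$. This is MSO-definable too, since MSO can count modulo 2 along a definable linear order.

For each splitting set, write the shape of every piece on its topmost node. Now fix the answer, the splitting sets and their sign vectors. The corresponding terms form an effectively regular tree language [TW68], so their letter counts form an effectively semilinear set [Par66].

The censuses are sums of letter counts. The sign sets depend only on the fixed sign vectors and on which census entries are at least 2. A finite union over the fixed data gives the claim. ∎

### 4.3 Implementation in the MPC Model

**Lemma 4.6.** *The sign of a permutation of at most $n$ elements, and the signature of an $n$-node tree in $\mathcal X$, can be computed deterministically in $O(1)$ rounds with $O(n)$ global memory.*

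*Proof.* Let $B=\lceil n^{\delta/2}\rceil$, and write the values of the permutation with $\lceil2/\delta\rceil$ digits in base $B$. Sort the array by radix sort, with one stable sort per digit. The sign of the permutation is the product of the signs of these passes.

If the current digits are $d_1,d_2,\dots$, then the number of inversions of the pass is the number of pairs $i<j$ with $d_i>d_j$. Each machine summarizes its contiguous block by a histogram of digits and the number of such pairs inside the block. A summary has $O(B)$ words, and one machine can merge $B$ consecutive summaries. So a merging tree of constant depth counts the inversions.

For the signature, each node gathers its radius-$(\ell+D)$ neighborhood, which has constant size. For each of the constantly many sets $\Gamma$, we check whether it splits the tree and count the shapes. We enumerate pieces by their smallest ID, obtain each $\mu_\alpha$ by sorting, and compute its sign. ∎

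## 5 Hardness from Witnesses

In this section, we give a sufficient condition for hardness. Trees here need no decoration or annotation.

**Definition 5.1 (Witness).** A *$k$-witness* consists of a tree $T$, a set of *marked* edges, each with a direction, a partition of the marked edges into classes $M_j$, and an even permutation $\rho_j$ of each class. We require the following.

- **(W1)** For each $j$ there is a $k$-guard $G_j$ such that the $k$-prefix rooted at the head of every edge of $M_j$ is a copy of $G_j$. The copies belonging to distinct marked edges are node-disjoint.
- **(W2)** For each $j$, cutting all marked edges leaves an idempotent segment whose start is the head of an edge of $M_j$ and whose end is the tail of an edge of $M_j$.
- **(W3)** Rewiring along all the $\rho_j$ gives a tree $T'\not\equiv T$.

We say that $\Pi$ has *witnesses of size $s(k)$* if, for some constant $m$ and every $k\ge2$, there is a $k$-witness with at most $m$ marked edges and at most $s(k)$ nodes.

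**Lemma 5.2.** *Assume the conjecture. If $\Pi$ has witnesses of size $k^{O(1)}$, then $\mathrm{Solv}(\Pi)$ cannot be decided in $o(\log n)$ rounds. If it has witnesses of size $2^{O(k)}$, then it cannot be decided in $o(\log\log n)$ rounds. Both claims allow error $1/3$ and polynomial global memory.*

*Proof.* Let $\pi_1,\dots,\pi_t$ be permutations of $[N]$, and let $\pi=\pi_t\circ\dots\circ\pi_1$. We first build a tree whose answer reveals whether $\pi(1)=1$. Start from a $k$-witness with $k=m(4t+4)+1$.

**Padding.** For each $j$, replace the segment from (W2) by $3N$ copies in a row. Add the edges between the copies to $M_j$, directed from end to start, and let $\rho_j$ fix them.

By disjointness in (W1), no marked edge lies inside a guard. So each copy of the segment contains its own copy of $G_j$, and (W1) still holds. By idempotence, the answers of $T$ and $T'$ are unchanged. The tree now has between $N$ and $3Ns(k)$ nodes.

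**Turning the question into a permutation.** Fix a 3-cycle on original edges of $M_j$. Using the new edges, identify a subset of $M_j$ with $\{1,2,3\}\times[N]$, so that the three original edges form $\{1,2,3\}\times\{1\}$.

Let $P$ apply $\pi$ to the second coordinate. Let $u$ exchange $(1,1)$ and $(2,1)$, and let $v$ exchange $(2,1)$ and $(3,1)$. Then $P^{-1}uP$ exchanges $(1,\pi^{-1}(1))$ and $(2,\pi^{-1}(1))$. Consider
$$(v\,P^{-1}uP)^2 .$$
If $\pi(1)\ne1$, the two transpositions are disjoint, and this is the identity. If $\pi(1)=1$, it is a 3-cycle on the three original edges. We choose the identification so that it is the given 3-cycle.

The expression expands into $4t+4$ factors, each of which is fixed or is given by one $\pi_i^{\pm1}$. The even permutation $\rho_j$ is a product of at most $m$ such 3-cycles. After padding with identities, we obtain permutations $\theta_{j,1},\dots,\theta_{j,k-1}$ of $M_j$ with
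$$\Theta_j:=\theta_{j,k-1}\circ\dots\circ\theta_{j,1}=\begin{cases}\rho_j&\text{if }\pi(1)=1,\\ \mathrm{id}&\text{otherwise.}\end{cases}$$

**Building the tree.** For $e\in M_j$, let $(z,e)$ be the copy of the node $z$ of $G_j$ that belongs to $e$. For every node $z$ at depth $d$, every child $z'$ of $z$ in $G_j$, and every $e\in M_j$, connect $(z,e)$ to $(z',\theta_{j,d}(e))$ instead of $(z',e)$. Half-edges keep their inputs.

To identify the resulting graph, rename each node $(z,e)$ of depth $d<k$ as
$$\bigl(z,\ \theta_{j,k-1}\circ\dots\circ\theta_{j,d}(e)\bigr).$$
This restores all edges inside the guards. The exits are unaffected, since they all lie at depth $k$. The tail of $e$ is now joined to the head of $\Theta_j(e)$.

So the graph is isomorphic to the padded $T'$ if $\pi(1)=1$, and to the padded $T$ otherwise. In both cases it is a tree. Each of its edges depends on at most one entry of some $\pi_i^{\pm1}$, so it can be built in $O(1)$ rounds.

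**Multiplying permutations.** Suppose $\mathrm{Solv}(\Pi)$ has an algorithm with local memory $O(n^\delta)$ that violates the lemma. Choose $0<\eta\le\delta$ with $\delta(1+\eta)<1$. Set $t=\lfloor N^\varepsilon\rfloor$ in the polynomial case and $t=\lfloor\varepsilon\log N\rfloor$ in the exponential case. Here $\varepsilon>0$ is small enough that $s(k)\le N^\eta$ for large $N$.

On our trees, the algorithm then takes $o(\log t)$ rounds with local memory $O(N^{\delta(1+\eta)})$. Composing $\pi_1$ and $\pi_t$ with transpositions lets us test any statement $\pi(a)=b$. Run all $N^2$ tests in parallel, each $O(\log N)$ times, and take majorities. This computes $\pi$ with high probability in $o(\log t)$ rounds and polynomial global memory.

**Distinguishing cycles.** Given a 1-vs-2 cycles instance on $n_0$ nodes, number its $N=2n_0$ directed arcs. Let $\varphi$ map each arc $(x,y)$ to the arc $(y,z)$ with $z\ne x$. There are two cycles exactly if $\varphi^{n_0/2}$ is the identity.

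Horner's rule in base $t$ computes this power using $O(\log N/\log t)$ products of at most $t$ permutations each. The total is $o(\log N)$ rounds, contradicting the conjecture. ∎

## 6 Constructing Witnesses

In this section, we prove that witnesses exist whenever the signature fails to determine the answer.

**Theorem 6.1.** *Suppose two trees in $\mathcal X$ have the same signature and different answers. If $\mathcal X=\mathcal X_0$, then $\Pi$ has witnesses of size $2^{O(k)}$. If $\mathcal X=\mathcal X_1$, then it has witnesses of size $k^{O(1)}$.*

We say that *loops are movable* in $\mathcal X$ if the following holds for every $T\in\mathcal X$, every two edges $e,f$ of $T$ with the same color, and every idempotent loop $X$ of that color: inserting $X$ into $e$ gives the same answer as inserting it into $f$.

The theorem follows from Lemma 6.2 if loops are not movable, and from Lemma 6.4 if they are.

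### 6.1 When Loops Are Not Movable

**Lemma 6.2.** *If loops are not movable in $\mathcal X$, then $\Pi$ has witnesses of the size stated in Theorem 6.1.*

*Proof.* Fix a counterexample $T,e,f,X$. Let $T_e$, $T_f$ and $T_{ef}$ be obtained by inserting $X$ into $e$, into $f$, and into both. Since $T_e\not\equiv T_f$, we may assume by symmetry that $T_e\not\equiv T_{ef}$.

**The marked edges.** Put $Z=X^{2D}$, and insert $ZZZ$ into $e$ to obtain a tree $\hat T\equiv T_e$. Mark the edges $e_1$ and $e_2$ before and after the middle copy of $Z$, and mark $e_3=f$. These three edges form one class.

Rewiring along the 3-cycle $e_1\mapsto e_2\mapsto e_3\mapsto e_1$ moves the middle copy of $Z$ to $f$. By idempotence, the resulting tree has the answer of $T_{ef}$. Thus (W2) and (W3) hold. It remains to arrange (W1).

**Isolating the guards.** The marked edges lie on one path, with at least $2D$ nodes between any two of them. If the branch rooted at the head of $e_i$ contains no other marked edge, let $Y_i$ be this branch. Otherwise, cut the branch after the $D$-th node of that path, and let $Y_i$ be the segment containing the root. The fragments $Y_1,Y_2,Y_3$ are disjoint and have no marked edge inside them.

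The marked edges have the same color, so the $D$-prefixes at their heads are copies of one $D$-guard $G$. If $\mathcal X=\mathcal X_1$, these copies also carry the same annotation. Each $Y_i$ consists of $G$ with a branch attached at every exit, except for at most one exit that is left open.

**Deepening the guards.** We claim that the image of a single $k$-guard $G'$ of the required size contains the types of all three $Y_i$.

If $\mathcal X=\mathcal X_0$, the three types lie in $\operatorname{im}(G)$, and Lemma 2.4 applies.

If $\mathcal X=\mathcal X_1$, assign $\mathbb A$ to the at most three exits of $G$ that are open in some $Y_i$. Assign $\sigma(x)$ to every other exit $x$. By Lemma 3.5, the resulting value contains all three types. It is thin by Lemma 3.3(2), so Lemma 3.2 applies.

Now replace each $Y_i$ by a fragment of the same type that is built from $G'$ as in Definition 2.3. Using a smallest representative of each attached type, this fragment has $O(|G'|)$ nodes. Then (W1) holds. By Observation 2.2, the type of the middle segment and the answers before and after rewiring are unchanged, so (W2) and (W3) persist. The rest of $\hat T$ does not depend on $k$. ∎

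### 6.2 When Loops Are Movable

We first show that a loop that occurs often can be added anywhere its color appears, even after other loops have been added.

**Lemma 6.3.** *Suppose loops are movable in $\mathcal X$. Let $\alpha$ be recurrent in $T$, as shown by the loops $A_0,\dots,A_{|\mathcal C|}$, and let $X=A_0$. Let $U$ arise from $T$ by inserting into each edge a possibly empty sequence of idempotent loops of that edge's color. Then adding $X$ at any position of the sequence on an $\alpha$-edge does not change the answer of $U$.*

*Proof.* For each color $\beta$ occurring in $T$, choose one $\beta$-edge $r_\beta$ of $T$. Both in $U$ and in $U$ with the extra $X$, move the loops inserted in $U$, one at a time, to the chosen edges of their colors. Use the same final order in both trees. Neither answer changes.

At most $|\mathcal C|$ edges were chosen, so some $A_i$ has none of them inside it and is now intact. Move the extra $X$ directly after $A_i$. Since $A_iX$ has the type of $A_i$, the two trees have the same answer. ∎

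**Lemma 6.4.** *Suppose loops are movable in $\mathcal X$, and $T_1,T_2\in\mathcal X$ have the same signature and different answers. Then $\Pi$ has witnesses of size $O(k)$.*

*Proof.* For $i\in\{1,2\}$, let $\Gamma_i$ be the set of colors recurrent in $T_i$. By Lemma 4.2, $\Gamma_i$ splits $T_i$. As the signatures agree, each $\Gamma_i$ splits both trees, and each of its colors occurs in both trees.

For $\alpha\in\Gamma_1$, let $X_\alpha$ be a loop of $T_1$ as in Lemma 6.3. For $\alpha\in\Gamma_2$, let $Y_\alpha$ be such a loop of $T_2$. For $T\in\{T_1,T_2\}$, define three trees:

- $T^X$ has $X_\alpha^{2k}$ inserted into every $\alpha$-edge of $T$, for all $\alpha\in\Gamma_1$.
- $T^Y$ has $Y_\alpha^{2k}$ inserted into every $\alpha$-edge of $T$, for all $\alpha\in\Gamma_2$.
- $T^{XY}$ has both kinds of insertion. On an edge of $T$ that receives both, $X_\alpha^{2k}$ comes first.

Repeated use of Lemma 6.3 gives
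$$T_1\equiv T_1^X,\qquad T_2^X\equiv T_2^{XY},\qquad T_1^{XY}\equiv T_1^Y,\qquad T_2^Y\equiv T_2 .$$
Since $T_1\not\equiv T_2$, the answers must differ in at least one of the pairs
$$(T_1^X,T_2^X),\qquad (T_1^{XY},T_2^{XY}),\qquad (T_1^Y,T_2^Y).$$

Suppose they differ in the first or the second pair. We turn the first tree of that pair into a witness. For $\alpha\in\Gamma_1$, let the class $M_\alpha$ contain two edges for every inserted block $X_\alpha^{2k}$: the edge entering the block and the edge between its two halves.

The path from the start to the end of $X_\alpha^k$ has at least $k$ nodes. So the $k$-prefix of $X_\alpha^k$ is a $k$-guard, and each marked edge has a copy of it inside its own half-block. This gives (W1). The first half of any block gives (W2).

Take the even permutations $\rho_\alpha$ from Observation 4.4 for $\Gamma_1$. Apply them to the entering edges, and fix the middle edges. What was inserted into an edge depends only on its color, so this rewiring produces the second tree of the pair. This gives (W3).

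For the third pair, use $\Gamma_2$ and the loops $Y_\alpha$ in the same way. Since $T_1$ and $T_2$ are fixed, the witness has $O(1)$ marked edges and $O(k)$ nodes. ∎

## 7 The Three Regimes

### 7.1 The Classification

We say that the signature *suffices on $\mathcal X$* if any two trees in $\mathcal X$ with the same signature have the same answer. We place $\Pi$ in

- the **constant-complexity regime** if the signature suffices on $\mathcal X_0$;
- the **mid-complexity regime** if it suffices on $\mathcal X_1$ but not on $\mathcal X_0$;
- the **high-complexity regime** if it suffices on neither.

*Proof of Theorem 1.1.*

**Decidability.** By Lemma 4.5, whether the signature suffices is the question of whether two computable semilinear sets are disjoint. This is decidable.

**The algorithms.** In the first two regimes, decorate the input. In the mid-complexity regime, also annotate it. Compute the signature, and let one machine test whether it belongs to the semilinear set of signatures of solvable trees. This is correct because the signature suffices.

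In the high-complexity regime, label every half-edge with the type of the branch behind it. This is an always solvable LCL problem, and the two labels on any edge determine the answer.

**Runtime and memory.** The bounds follow from Lemma 4.6, Lemma 3.5 and Theorem 2.1.

**Lower bounds.** Theorem 6.1 gives witnesses of size $2^{O(k)}$ in the mid-complexity regime, and of size $k^{O(1)}$ in the high-complexity regime. Apply Lemma 5.2. ∎

*Proof of Corollary 1.2.* An MSO property is recognized by a finite tree automaton, for any choice of root and any order of children [TW68]. Consider the LCL problem that asks for an orientation with all out-degrees at most 1, an order of the children at each node, and a run of the automaton that accepts at every sink. Such an orientation of a tree has exactly one sink. So the problem is solvable exactly on the trees with the property.

If $\Delta=2$, every $k$-guard has at most $k$ nodes. The proofs of Lemmas 6.2 and 6.4 then give witnesses of size $O(k)$ for every problem outside the constant-complexity regime. Apply Lemma 5.2. ∎

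### 7.2 Examples

**Signs are needed.** Consider a consistently directed path with letters on its nodes, and ask whether it spells a word in $a^+cb^+a^+db^+$. The words
$$a^kcb^ka^kdb^k\qquad\text{and}\qquad a^kdb^ka^kcb^k$$
have different answers, yet they have the same multiset of radius-$r$ neighborhoods for all $r<k/2$.

Nevertheless, $O(1)$ rounds suffice. By inspecting the endpoints and counting adjacent pairs of letters, we verify that the word has the required form, up to exchanging $c$ and $d$. Then we define a permutation of the $a$-nodes. The node before $c$ maps to the first node of the path, and the node before $d$ maps to the unique $a$-node that follows a $b$. Every other $a$-node maps to its successor.

This permutation has two cycles if $c$ comes first, and one cycle otherwise. Its sign and the number of $a$-nodes therefore give the answer, and Lemma 4.6 applies.

**A mid-complexity problem.** Let $\Delta=3$, forbid nodes of degree 2, and ask for a proper black–white coloring in which all leaves are white. This is an unrooted version of Potthoff's leaf-parity example [Pot95].

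For the upper bound, consider an auxiliary LCL problem. Nodes of degree less than 3 are white, every other node points to a neighbor of the opposite color, and no two nodes point to each other. Pointing towards a nearest node of degree less than 3 solves it in $O(\log n)$ LOCAL rounds. If the original problem has a solution, following the pointers shows that any auxiliary coloring equals it. So we apply Theorem 2.1 and check the result, in $O(\log\log n)$ rounds.

For the lower bound, let $W$ and $B$ be complete binary branches with $k+1$ or $k+2$ levels whose top nodes are forced to be white and black, respectively. Let $Z$ be a path of $2k$ nodes with $W,B,W,B,\dots$ attached in turn. It is an idempotent segment whose first node is black and whose last node is white.

Take adjacent nodes $x$ and $y$, with $B$ attached to $x$ and $W$ attached to $y$. Add marked edges from $x$ into $Z$, from $Z$ into a further copy of $B$, and from $y$ into a further copy of $W$. The tree is solvable, and all three marked edges lead into the complete binary $k$-guard. Moving $Z$ to the third marked edge makes the tree unsolvable. This is a witness of size $2^{O(k)}$.

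**A high-complexity problem.** Consider perfect matching with $\Delta=3$. A tree consisting of a center and three paths has a perfect matching exactly if precisely one path has an odd number of nodes.

Mark one outward edge on each path. Let these edges have $1$, $2k$ and $0$ path nodes before them, and $2k$, $2k+1$ and $2k+1$ nodes after them. Also mark the first edge of the second path, which isolates an idempotent segment of $2k$ nodes.

All three paths are odd, so there is no perfect matching. Now give each path the outer part of the next one, cyclically. This is a 3-cycle of marked edges, and it leaves only the second path odd. We obtain witnesses of size $O(k)$, so under the conjecture the problem cannot be decided in $o(\log n)$ rounds.
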